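# Variational Bayesian Adaptive Metropolis Algorithm with Forgetting: Exactness and the Internal Model Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Markov chain Monte Carlo algorithms are normally run with an adaptation gain that tends to zero, because a constant gain is expected to bias the samples. The variational Bayesian adaptive Metropolis (VBAM) algorithm tunes its proposal with a noise adaptive Kalman filter, and its convergence theory requires the forgetting in the filter to be switched off. Here the forgetting is left on, and the covariance is not bounded from below. The samples are shown to converge in distribution to every regular target if and only if the state space model of the filter contains an integrator. The convergence then holds in total variation and needs no tail conditions, because the law of the whole run is equivalent to that of a non-adaptive Metropolis chain. The law of large numbers nevertheless fails for every non-constant integrable function. The limit law of the averages is found for smooth targets, and logarithmic weights are shown to restore consistency.

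## 1. Introduction

Markov chain Monte Carlo (MCMC) methods estimate integrals by averaging along a simulated chain. For the random walk Metropolis algorithm, the quality of the estimate is governed by the proposal covariance. Adaptive algorithms learn this covariance from the chain itself.

Mbalawata, Särkkä, Vihola and Haario [1] observed that the learning can be done by a Bayesian filter. Their VBAM algorithm treats the samples as measurements from a linear state space model and passes them to the variational Bayesian adaptive Kalman filter (VB-AKF) [2, 3]. The estimated noise covariance is then used in the proposal. The filter was designed to track a changing covariance, and has a forgetting factor $\rho$ for that purpose. The strong law in [1] requires $\rho=1$, which turns the forgetting off, and it admits any uniformly observable and controllable model.

In this article we ask what the sampler does when $\rho<1$, and whether the choice of model then matters. We keep the upper bound that [1] places on the covariance and drop the lower bound. The adaptation gain now tends to $1-\rho>0$, so one would expect a bias.

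The answer depends on whether the model contains an *integrator*, that is, whether every constant signal is the output of an equilibrium state. If it does, the samples converge to the target in total variation. If it does not, they fail to converge to the target even for some compactly supported log-concave densities. In the first case we also show that the proposal eventually becomes independent of the target, and that ordinary averages of the samples diverge.

Section 2 reviews earlier work, and Section 3 defines the algorithm. The results are stated and proved in Section 4. Section 5 applies them to three state space models and to a Gaussian target.

## 2. Adaptive Markov Chain Monte Carlo Methods and Forgetting

The adaptive Metropolis (AM) algorithm [4] estimates the covariance from the whole history, so its gain is of order $1/k$. Its predecessor [5] used a moving window, and is known to be biased in general.

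Roberts and Rosenthal [6] proved that diminishing adaptation and containment imply convergence in total variation. Containment means that the mixing times of the kernels in use are bounded in probability. Later results allow slowly deteriorating mixing [7, 8] or subgeometric kernels [9], under drift conditions. A recent account is [10]. Vihola [11] studied AM without a covariance lower bound and gave conditions under which the covariance stays away from zero.

The sampler below falls outside these results. With an integrator in the model, its successive kernels do become close, but its covariance tends to zero almost surely and containment fails.

Convergence of the marginals without a law of large numbers is known for chains that are slowed down by a prescribed schedule. Atchadé and Fort [9] give a two-state example. Dietz and Sethuraman [12] and Bouguet and Cloez [13] find non-degenerate limits for the occupation measures of finite chains with jump probabilities of order $1/k$. Weighting by the step size is standard for decreasing-step diffusion schemes [14], and the diffusion limit of Metropolis chains with small steps is due to Gelfand and Mitter [15]. In our setting no schedule is prescribed. The rate $1/k$ is produced by the feedback between the chain and the filter, and the problem is to decide when this feedback leaves a bias.

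The criterion that we obtain is familiar in control theory. The internal model principle of Francis and Wonham [16] says that tracking a class of signals robustly and without offset requires a model of those signals. To our knowledge, it has not previously been connected with the exactness of an MCMC algorithm.

## 3. Adaptive Metropolis Algorithm with a Forgetting Filter

We write $\preceq$ for the order of symmetric matrices, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 3.1. State Space Model

The filter uses the time-invariant model
$$
x_k\sim \mathrm N(Ax_{k-1},Q),\qquad y_k\sim \mathrm N(Hx_k,\Sigma_k), \tag{1}
$$
with $x_k\in\mathbb R^p$ and $y_k\in\mathbb R^d$. Throughout, we assume that $Q\succ0$, that $H$ has rank $d$, and that $(A,H)$ is detectable. Detectability means that $A-LH$ has spectral radius less than one for some matrix $L$. It follows from observability.

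### 3.2. Noise Adaptation with Forgetting

Fix $\rho\in(0,1)$. For the covariance dynamics of the VB-AKF we take $B=\sqrt\rho\,I$, as recommended in [3]. The degrees of freedom and the gain are given by
$$
\nu_k-d-1=\rho(\nu_{k-1}-d-1)+1,\qquad a_k=\frac1{\nu_k-d-1},
$$
where $\nu_0>d+1$. The gains $a_k$, $k\ge1$, lie in a compact subset of $(0,1)$, and $a_k=1-\rho+O(\rho^k)$.

Fix also a number of inner iterations $N\ge1$, an upper bound $\mu<\infty$, and initial values $m_0$, $P_0\succeq0$ and $0\prec\Sigma_0\prec\mu I$.

**Algorithm 1** (VB-AKF step with measurement $\theta_k$).

- *Prediction.* Set
$$
m_k^-=Am_{k-1},\quad G_k=AP_{k-1}A^\top+Q,\quad \Gamma_k=HG_kH^\top,\quad v_k=\theta_k-Hm_k^-.
$$
- *Update.* For a noise covariance $R$, write
$$
K(R)=G_kH^\top(\Gamma_k+R)^{-1},\quad m(R)=m_k^-+K(R)v_k,\quad P(R)=(I-K(R)H)G_k.
$$
Set $R^{(0)}=\Sigma_{k-1}$. For $j=0,\dots,N-1$, set $r_j=\theta_k-Hm(R^{(j)})$ and
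$$
R^{(j+1)}=(1-a_k)\Sigma_{k-1}+a_k\big(HP(R^{(j)})H^\top+r_jr_j^\top\big). \tag{2}
$$
- *Boundary check.* If $R^{(N)}\prec\mu I$, set $\Sigma_k=R^{(N)}$ and $R_k=R^{(N-1)}$. Otherwise set $\Sigma_k=R_k=\Sigma_{k-1}$.
- *Output.* Set $K_k=K(R_k)$, $m_k=m(R_k)$ and $P_k=P(R_k)$.

### 3.3. The Sampler

Let $\pi$ be a probability density on $\mathbb R^d$. Fix a scale $\lambda>0$ and a starting point with $\pi(\theta_0)>0$.

**Algorithm 2** (VBAM with forgetting). For $k=1,2,\dots$

- Draw $\xi_k\sim\mathrm N(0,I)$ and propose $\theta_*=\theta_{k-1}+(\lambda\Sigma_{k-1})^{1/2}\xi_k$.
- Draw $u_k$ uniformly from $(0,1)$. Set $\theta_k=\theta_*$ if $u_k<\pi(\theta_*)/\pi(\theta_{k-1})$, and $\theta_k=\theta_{k-1}$ otherwise.
- Apply Algorithm 1 to $\theta_k$.

This is the fixed-scale Gaussian algorithm of [1], with $\rho<1$, $B=\sqrt\rho\,I$, and covariance bounds $\mu_1=0$ and $\mu_2=\mu$.

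## 4. Proof of the Convergence Criterion

The main result is the following. Its terms are given in Definitions 2 and 3.

**Theorem 1.**

1. *If the model contains an integrator, then the law of $\theta_n$ converges to $\pi$ in total variation, for every regular target $\pi$ and every starting point.*
2. *If it does not, there is a regular target $\pi$, which is bounded, log-concave and compactly supported, such that $\theta_n$ does not converge in distribution to $\pi$ from any starting point.*

**Definition 2** (Integrator). The model contains an integrator if there is a $p\times d$ matrix $F$ with $AF=F$ and $HF=I$. Equivalently, $H\ker(A-I)=\mathbb R^d$.

**Definition 3** (Regular target). A density $\pi:\mathbb R^d\to[0,\infty)$ is regular if $D=\{\pi>0\}$ is open and connected, and $\pi$ is bounded away from zero on compact subsets of $D$.

**Definition 4** (Reference chain). Let $G$ be the positive definite solution of the noise-free Riccati equation
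$$
G=A\big(G-GH^\top(HGH^\top)^{-1}HG\big)A^\top+Q, \tag{3}
$$
which exists and is unique by Lemma 8. Set
$$
\Gamma=HGH^\top,\qquad b=\sum_{j=1}^N(1-\rho)^j,\qquad \Lambda=\frac\lambda b\,\Gamma .
$$
The reference chain is the non-adaptive Metropolis chain for $\pi$ whose Gaussian proposal at step $k$ has covariance $\Lambda/k$.

We denote the $k$th kernel of the reference chain by $\Pi_k$. Its law is $\mathbb P^\circ$ when it starts at $\theta_0$, and $\mathbb P^\circ_\pi$ when it starts from $\pi$. The law of the sequence produced by Algorithm 2 is $\mathbb P$. The next two theorems describe this law in more detail.

**Theorem 5.** *Suppose that the model contains an integrator, and let $\pi$ be any density. Then, almost surely,*
$$
k\lambda\Sigma_{k-1}=\Lambda+O\big(k^{-1}\log^2k\big). \tag{4}
$$
*Moreover, $\mathbb P$ and $\mathbb P^\circ$ are mutually absolutely continuous on the space of infinite paths.*

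**Theorem 6.** *Suppose that the model contains an integrator and that $\pi$ is regular. Let $f$ be a real $\pi$-integrable function, and set $\bar f_n=n^{-1}\sum_{k=1}^nf(\theta_k)$.*

1. *Unless $f$ is $\pi$-almost everywhere constant, $\bar f_n$ diverges almost surely and does not converge in probability.*
2. *In probability,*
$$
\frac1{\log n}\sum_{k=1}^n\frac{f(\theta_k)}k\longrightarrow\pi(f).
$$
*The convergence is almost sure if $f$ is bounded, $D$ is bounded and convex, and $\log\pi$ is bounded on $D$.*
3. *If $\log\pi\in C^2(\mathbb R^d)$ has a bounded Hessian, then $\bar f_n$ converges in distribution to $\int_0^\infty e^{-t}f(X_t)\,dt$. Here $X_0\sim\pi$ and*
$$
dX_t=\tfrac12\Lambda\nabla\log\pi(X_t)\,dt+\Lambda^{1/2}d\beta_t ,
$$
*where $\beta$ is an independent standard Brownian motion.*

We first prove three lemmas on the filter and three on Metropolis kernels. We write $\delta_k=\theta_k-\theta_{k-1}$ and $\Phi_k=A(I-K_kH)$. The letter $C$ denotes finite constants that may change between occurrences.

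### 4.1. Behaviour of the Filter

In this subsection $(\theta_k)$ is an arbitrary sequence, and the constants do not depend on it unless stated. We use the Joseph form of the Kalman update [18]: for every $p\times d$ matrix $K'$,
$$
P(R)\preceq(I-K'H)G_k(I-K'H)^\top+K'RK'^\top, \tag{5}
$$
with equality for $K'=K(R)$. The first two lemmas adapt standard Riccati arguments.

**Lemma 7.** *There are $C$ and $\vartheta\in(0,1)$ such that $Q\preceq G_k\preceq CI$, $\|K_k\|\le C$ and $\|\Phi_k\cdots\Phi_{j+1}\|\le C\vartheta^{k-j}$ for all $k>j\ge0$.*

*Proof.* If the boundary check is passed, then (2) gives $a_kHP_kH^\top\preceq\mu I$. Otherwise $HP_kH^\top\preceq R_k\prec\mu I$. Thus $HP_kH^\top$ is bounded.

Write $|u|_P=(u^\top Pu)^{1/2}$ and take $L$ from the detectability assumption. Then
$$
|u|_{P_k}\le|u|_{G_k}\le|A^\top u|_{P_{k-1}}+|u|_Q\le|(A-LH)^\top u|_{P_{k-1}}+C|u|.
$$
Iterating shows that $G_k$ is bounded. So is $K_k$, since $\Gamma_k\succeq HQH^\top\succ0$.

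The equality in (5) now gives $\Phi_kG_k\Phi_k^\top\preceq G_{k+1}-Q\preceq\vartheta^2G_{k+1}$ for some $\vartheta<1$. Hence $\|G_{k+1}^{-1/2}\Phi_kG_k^{1/2}\|\le\vartheta$, and the bound on products follows. ∎

**Lemma 8.** *Equation (3) has a unique positive definite solution $G$. With $K=GH^\top\Gamma^{-1}$, the matrix $\Phi=A(I-KH)$ has spectral radius less than one. If $R_k=O(1/k)$, then $G_k=G+O(1/k)$.*

*Proof.* Let $\mathcal R(X)$ be the right side of (3), evaluated at $X\succ0$. As in (5), it is the minimum over $K'$ of
$$
A(I-K'H)X(I-K'H)^\top A^\top+Q.
$$
Therefore $\mathcal R$ is monotone and $\mathcal R(G_k)\preceq G_{k+1}$. The iterates $\mathcal R^k(Q)$ increase and are dominated by $G_{k+1}$. By Lemma 7 they converge to a solution.

Every positive definite solution satisfies $G=\Phi G\Phi^\top+Q$ with its own $\Phi$, which is therefore stable. If $G'$ is another such solution, the minimum property gives $G'-G\preceq\Phi(G'-G)\Phi^\top$. Iteration yields $G'\preceq G$, and symmetry yields $G'=G$.

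The minimum property also gives
$$
\Phi_k(G_k-G)\Phi_k^\top\preceq G_{k+1}-G\preceq\Phi(G_k-G)\Phi^\top+AKR_kK^\top A^\top .
$$
Iterating both inequalities and using Lemma 7 proves the last claim. ∎

Define $v_*>0$ by letting $2v_*^2$ be the smallest eigenvalue of $HQH^\top$. We call step $k$ *quiet* if $|v_k|\le v_*$.

**Lemma 9.** *There is $\kappa>0$ such that $\Sigma_k^{-1}\succeq\Sigma_{k-1}^{-1}+\kappa I$ at every quiet step. If all steps $k>k_0$ are quiet, then $K_k\to K$ and, for $k>k_0$,*
$$
\Sigma_k^{-1}-\Sigma_{k-1}^{-1}=b\big(\Gamma^{-1}-\Gamma^{-1}v_kv_k^\top\Gamma^{-1}\big)+O(1/k). \tag{6}
$$
*The implied constant depends on the measurements only through $k_0$.*

*Proof.* Write $\Sigma=\Sigma_{k-1}$, $a=a_k$ and
$$
S_j=\Gamma_k+R^{(j)},\qquad \Psi_j=S_j^{-1}-S_j^{-1}v_kv_k^\top S_j^{-1}.
$$
We have $r_j=R^{(j)}S_j^{-1}v_k$ and $HP(R^{(j)})H^\top=R^{(j)}-R^{(j)}S_j^{-1}R^{(j)}$. Thus (2) becomes
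$$
R^{(j+1)}=(1-a)\Sigma+a\big(R^{(j)}-R^{(j)}\Psi_jR^{(j)}\big). \tag{7}
$$

At a quiet step, $\Psi_j\succeq S_j^{-1}/2$. Induction gives $0\prec R^{(j)}\preceq\Sigma$, so the boundary check is passed. Lemma 7 then gives $\Psi_j\succeq\kappa_1I$ for a constant $\kappa_1>0$. For $0\prec R\preceq\Sigma$,
$$
R-\kappa_1R^2\preceq(R^{-1}+\kappa_1I)^{-1}\preceq(\Sigma^{-1}+\kappa_1I)^{-1}\preceq\Sigma-\frac{\kappa_1}{1+\kappa_1\mu}\Sigma^2 .
$$
Hence $\Sigma_k\preceq\Sigma-\kappa\Sigma^2\preceq(\Sigma^{-1}+\kappa I)^{-1}$, with $\kappa=\kappa_1\inf_ka_k/(1+\kappa_1\mu)$.

If all steps after $k_0$ are quiet, then $\Sigma$ and all the $R^{(j)}$ are $O(1/k)$. Lemma 8, with the iteration started at $k_0+1$, gives $K_k\to K$ and
$$
\Psi_j=\Psi+O(1/k),\qquad \Psi=\Gamma^{-1}-\Gamma^{-1}v_kv_k^\top\Gamma^{-1}.
$$
By (7), $R^{(j)}=\Sigma-\Sigma T_j\Sigma$, where $T_0=0$ and
$$
T_{j+1}=aT_j+a(I-T_j\Sigma)\Psi_j(I-\Sigma T_j).
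$$
It follows that $T_N=b\Psi+O(1/k)$. The identity $\Sigma_k^{-1}-\Sigma^{-1}=(I-T_N\Sigma)^{-1}T_N$ proves (6) for large $k$. The remaining values of $k$ are covered by the bound $\Sigma_k\succeq\Sigma_0\prod_{j\le k}(1-a_j)$, which always holds. ∎

We also record how the filter tracks its input. The predicted mean satisfies $m_{k+1}^-=\Phi_km_k^-+AK_k\theta_k$. For any $p\times d$ matrix $F$, the error $e_k=F\theta_k-m_k^-$ therefore satisfies
$$
e_{k+1}=\Phi_ke_k+F\delta_{k+1}+(F-\Phi_kF-AK_k)\theta_k,\qquad v_k=(I-HF)\theta_k+He_k. \tag{8}
$$

### 4.2. Metropolis Kernels with Small Steps

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\pi)$, and let $q_k$ be the density of $\mathrm N(0,\Lambda/k)$. The kernel $\Pi_k$ is self-adjoint. Its Dirichlet form $\mathcal E_k(g,h)=\langle g,(I-\Pi_k)h\rangle$ satisfies
$$
\mathcal E_k(h):=\mathcal E_k(h,h)=\frac12\iint(h(x)-h(y))^2q_k(x-y)\min\{\pi(x),\pi(y)\}\,dx\,dy.
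$$
The next proof combines a nonlocal Poincaré inequality of the type in [19] with the idea of weak Poincaré inequalities [20].

**Lemma 10.** *Let $\pi$ be regular. There is a non-increasing function $\omega$, with $\omega(t)\to0$ as $t\to\infty$, such that*
$$
\|\Pi_n\cdots\Pi_{j+1}h\|_2\le\omega(n/j)\|h\|_\infty
$$
*whenever $1\le j\le n$ and $\pi(h)=0$. If $D$ is bounded and convex and $\log\pi$ is bounded on $D$, one can take $\omega(t)=Ct^{-\gamma}$ for some $\gamma>0$.*

*Proof.* Let $O\subset D$ be a bounded convex open set on which $\pi$ is bounded away from zero. Put $r=\lceil\sqrt k\rceil$. For $x,y\in O$, let $x_i=x+(i/r)(y-x)$. Then
$$
(h(x)-h(y))^2\le r\sum_{i<r}(h(x_i)-h(x_{i+1}))^2.
$$
The map $(x,y)\mapsto(x_i,x_{i+1})$ has Jacobian $r^{-d}$. Also $q_k(z)\ge r^d/C$ for $|z|\le\operatorname{diam}(O)/r$. Integrating gives
$$
\iint_{O\times O}(h(x)-h(y))^2\,dx\,dy\le C_O\,k\,\mathcal E_k(h). \tag{9}
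$$

We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$
\operatorname{var}_\pi(h)\le C_\varepsilon k\,\mathcal E_k(h)+\varepsilon\qquad(k\ge1,\ |h|\le1). \tag{10}
$$
Otherwise there are $k_i$ and $|h_i|\le1$ with $k_i\mathcal E_{k_i}(h_i)\to0$ and $\operatorname{var}_\pi(h_i)\ge\varepsilon$. On any open ball with closure in $D$, (9) shows that $h_i$ minus its average over the ball tends to zero in measure. The averages over two intersecting balls then differ by $o(1)$. Since $D$ is connected, there are constants $c_i$ with $h_i-c_i\to0$ in $\pi$-probability. This contradicts the lower bound on the variance.

Next, $\Pi_k$ is a positive operator (compare [21]). Indeed, $q_k$ is a positive definite function, and
$$
\min\{\pi(x),\pi(y)\}=\int_0^\infty1_{\{\pi(x)>t\}}1_{\{\pi(y)>t\}}\,dt,
$$
while rejections contribute a non-negative multiplication operator. Thus $\Pi_k^2\le\Pi_k$, which gives
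$$
\mathcal E_k(h)\le\|h\|_2^2-\|\Pi_kh\|_2^2. \tag{11}
$$

Now let $|h|\le1$ and $\pi(h)=0$. Set $h_j=h$ and $h_k=\Pi_kh_{k-1}$. For $j<k\le n$, (10) gives
$$
\|h_n\|_2^2\le\|h_{k-1}\|_2^2\le C_\varepsilon k\,\mathcal E_k(h_{k-1})+\varepsilon.
$$
Divide by $k$, sum, and apply (11). For $n>2j$ we obtain $\|h_n\|_2^2\le\varepsilon+C_\varepsilon/\log(n/(2j))$, which proves the first claim.

In the convex case, take $O=D$ in (9). Then (10) holds with $\varepsilon=0$, and (11) gives $\|h_k\|_2^2\le(1-1/(Ck))\|h_{k-1}\|_2^2$. ∎

**Lemma 11.** *Let $\pi$ be regular, and let $\mathbb P'\ll\mathbb P^\circ$ be a probability measure. The total variation distance between the laws of $(\theta_k)_{k\ge n}$ under $\mathbb P'$ and under $\mathbb P^\circ_\pi$ tends to zero. Every tail event has the same probability under both measures, and this probability is zero or one.*

*Proof.* We first show that $\nu\Pi_{j+1}\cdots\Pi_n\to\pi$ in total variation, for every $j\ge1$ and every probability measure $\nu$ on $D$. If $d\nu/d\pi$ is bounded, this follows from reversibility and Lemma 10. Approximation in $L^1(\pi)$ extends it to $\nu\ll\pi$.

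At a fixed $x\in D$, the acceptance probability of $\Pi_k$ is bounded away from zero uniformly in $k$. After an accepted move, the law is absolutely continuous with respect to $\pi$. The singular part of the law therefore has mass tending to zero, which gives the claim for general $\nu$.

Let $\Delta=d\mathbb P'/d\mathbb P^\circ$ and $\Delta_j=\mathbb E^\circ[\Delta\mid\theta_0,\dots,\theta_j]$. Then $\Delta_j\to\Delta$ in $L^1$. Under $\Delta_j\mathbb P^\circ$, the process after time $j$ is Markov with kernels $\Pi_k$. The first assertion thus holds for $\Delta_j\mathbb P^\circ$, and letting $j\to\infty$ proves it for $\mathbb P'$.

In particular, all such $\mathbb P'$ agree with $\mathbb P^\circ_\pi$ on tail events. Conditioning $\mathbb P'$ on a tail event of positive probability shows that the common probability is one. ∎

**Lemma 12.** *Suppose that $D=\{\pi>0\}$ is open and $\log\pi\in C^2(D)$. Let $\delta$ be the increment of a Metropolis step from $x$ with Gaussian proposal covariance $V$. As $V\to0$, locally uniformly in $x\in D$,*
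$$
\mathbb E\delta=\tfrac12V\nabla\log\pi(x)+O(\|V\|^{3/2}),\quad \mathbb E\delta\delta^\top=V+O(\|V\|^{3/2}),\quad \mathbb E|\delta|^3=O(\|V\|^{3/2}).
$$
*For $\phi\in C_c^\infty(D)$, uniformly in $x\in D$,*
$$
\mathbb E\phi(x+\delta)-\phi(x)=\mathcal L_V\phi(x)+O(\|V\|^{3/2}),\qquad \mathcal L_V\phi=\tfrac12\pi^{-1}\nabla\cdot(\pi V\nabla\phi).
$$

*Proof.* Let $g=\nabla\log\pi(x)$. A proposed increment $\zeta$ is accepted with probability
$$
1+\tfrac12\big(g^\top\zeta-|g^\top\zeta|\big)+O(|\zeta|^2).
$$
By symmetry, $\mathbb E[\zeta|g^\top\zeta|]=0$, and the moment formulas follow. The third-moment bound is uniform on all of $D$, since $|\delta|\le|\zeta|$. Taylor's formula gives the last assertion, with a remainder that depends on $\phi$ only through its support and bounds on its first three derivatives. ∎

### 4.3. Proofs of the Theorems

*Proof of Theorem 5.* Take $F$ from Definition 2. Both terms containing $\theta_k$ in (8) then vanish, and Lemma 7 gives
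$$
|v_k|\le C_0\vartheta^k+C\sum_{j=1}^k\vartheta^{k-j}|\delta_j|, \tag{12}
$$
where $C_0$ depends on the initial values.

*Step 1: eventually all steps are quiet.* Extend $(\xi_j)$ to an independent standard Gaussian sequence indexed by $\mathbb Z$. For $\eta>0$, let
$$
\Omega_l=\big\{|\xi_j|^2\le\eta(1+|j-l|)\text{ for all }j\in\mathbb Z\big\}.
$$
Each of these independent constraints has positive probability, and their failure probabilities are summable. Thus $\Omega_0$ has positive probability. By the ergodic theorem, $\Omega_l$ almost surely occurs for infinitely many $l>0$. Choose such an $l$ with $C_0\vartheta^l\le v_*/2$.

Let $k>l$, and suppose that steps $l+1,\dots,k-1$ are quiet. We always have $|\delta_j|^2\le\lambda\|\Sigma_{j-1}\|\,|\xi_j|^2$. For $j\le l$ this is at most $\lambda\mu\eta(1+l-j)$. For $l<j\le k$, Lemma 9 gives
$$
|\delta_j|^2\le\frac{\lambda\eta(1+j-l)}{\mu^{-1}+\kappa(j-1-l)}\le C\eta.
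$$
Hence (12) yields $|v_k|\le v_*/2+C\sqrt\eta$, with $C$ independent of $k$, $l$ and $\eta$. If $\eta$ was chosen small enough, step $k$ is quiet. By induction, so are all steps after $l$.

*Step 2: the covariance.* Step 1 and Lemma 9 give $\Sigma_k=O(1/k)$. Since $|\xi_k|^2=O(\log k)$ almost surely, we have almost surely
$$
|\delta_k|^2=O(k^{-1}\log k). \tag{13}
$$
For any measurement sequence satisfying (13), inequality (12) gives $|v_k|^2=O(k^{-1}\log k)$. Its steps are therefore eventually quiet, and summing (6) gives
$$
\Sigma_k^{-1}=bk\Gamma^{-1}+O(\log^2k).
$$
This implies (4). The reference chain also satisfies (13) almost surely. Thus (4) also holds almost surely when the filter is run along the reference chain.

*Step 3: equivalence.* We use the argument behind the criterion of Kabanov, Liptser and Shiryaev [17]. Regard $\mathbb P$ and $\mathbb P^\circ$ as laws of the sequence of proposed increments and uniform variables. Under both, $\theta_k$ and $\Sigma_k$ are the same functions of this sequence. Given the past, the $k$th proposed increment has law $\mathrm N(0,\lambda\Sigma_{k-1})$ under $\mathbb P$ and $\mathrm N(0,\Lambda/k)$ under $\mathbb P^\circ$.

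Let $\ell_k$ be the sum of the two Kullback–Leibler divergences between these Gaussians. It is determined by the past. By Step 2, $\ell_k=O(k^{-2}\log^4k)$, so $\sum_k\ell_k<\infty$ almost surely under both laws.

For $r>0$, let $\mathbb P_r$ use the adaptive proposal as long as $\ell_1+\dots+\ell_k\le r$, and the reference proposal afterwards. The chain rule gives $\mathrm{KL}(\mathbb P_r\,\|\,\mathbb P^\circ)\le r$, so $\mathbb P_r\ll\mathbb P^\circ$. The measures $\mathbb P_r$ and $\mathbb P$ agree on $\{\sum_k\ell_k\le r\}$. Letting $r\to\infty$ proves $\mathbb P\ll\mathbb P^\circ$. Exchanging the two proposals proves the reverse relation. ∎

*Proof of Theorem 6.* By Theorem 5, Lemma 11 applies to $\mathbb P$. Finitely many initial terms affect none of the limits, so we may work under $\mathbb P_\pi^\circ$. Every $\theta_k$ then has law $\pi$.

*Part 1.* By the zero-one law, either kind of convergence would imply that $\bar f_n$ converges in probability to a constant $c$. By uniform integrability, the convergence holds in $L^1$. For each $\varepsilon>0$, the average of $f(\theta_k)$ over $n<k\le(1+\varepsilon)n$ then also tends to $c$ in $L^1$.

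Let $g$ be bounded and Lipschitz, so that $\mathcal E_k(g)\le C_g/k$. Set $g_n=g$ and $g_k=\Pi_kg_{k-1}$. For $m>n$, the Cauchy–Schwarz inequality and (11) give
$$
\tfrac12\mathbb E\big(g(\theta_m)-g(\theta_n)\big)^2=\langle g,g-g_m\rangle=\sum_{k=n+1}^m\mathcal E_k(g,g_{k-1})\le\Big(C_g\log\frac mn\Big)^{1/2}\|g\|_2.
$$
Comparing the block average with $f(\theta_n)$ and letting $n\to\infty$, we obtain
$$
\pi(|f-c|)\le2\pi(|f-g|)+C_g'\,\varepsilon^{1/4}.
$$
Let $\varepsilon\to0$, and then let $g\to f$ in $L^1(\pi)$. It follows that $f=c$ almost everywhere.

*Part 2.* By approximation in $L^1(\pi)$, we may assume that $f$ is bounded and $\pi(f)=0$. For $j\le k$, Lemma 10 gives $|\mathbb Ef(\theta_j)f(\theta_k)|\le C\omega(k/j)$. The variance of the weighted average is therefore at most
$$
\frac C{\log n}\Big(1+\int_1^n\omega(t)\frac{dt}t\Big),
$$
which tends to zero. In the convex case it is $O(1/\log n)$. The Borel–Cantelli lemma then gives almost sure convergence along $n_i=\lceil e^{i^2}\rceil$. This extends to all $n$, because $f$ is bounded and $\log n_{i+1}/\log n_i\to1$.

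*Part 3.* We use the following case of the diffusion approximation theorem [22, Theorem 7.4.1]. Embed a sequence of Markov chains with a common initial law as step processes, with deterministic holding times that tend uniformly to zero. Divide the mean, the second moment and the third absolute moment of each step by its holding time. Suppose that these ratios converge to a Lipschitz function of the state, a constant matrix and zero, respectively, uniformly over the steps and locally uniformly in the state. Then the processes converge weakly to the diffusion with that drift and covariance.

Fix $t_0>0$ and consider $t\mapsto\theta_{\lfloor ne^{t-t_0}\rfloor}$. Its holding times are $\log(k/(k-1))\sim1/k$, so Lemma 12 shows that it converges weakly to $X$. For bounded continuous $f$,
$$
\bar f_n=\int_0^\infty e^{-t}f(\theta_{\lfloor ne^{-t}\rfloor})\,dt+O(1/n).
$$
The integral over $[0,t_0]$ converges in distribution to $\int_0^{t_0}e^{-t}f(X_{t_0-t})\,dt$. The stationary Langevin diffusion is reversible, so $X_{t_0-t}$ may be replaced by $X_t$. Let $t_0\to\infty$, and extend to integrable $f$ by approximation in $L^1(\pi)$. ∎

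*Proof of Theorem 1.* Part 1 follows from Theorem 5 and Lemma 11.

For part 2, take $K$ and $\Phi$ from Lemma 8, and set
$$
F=(I-\Phi)^{-1}AK,\qquad M=\Gamma^{-1}(I-HF),\qquad \psi(x)=b\big(\Gamma^{-1}-Mxx^\top M^\top\big).
$$
We have $F=\Phi F+AK=AF+AK(I-HF)$. If $M$ were zero, then $HF=I$ and $AF=F$. There is no integrator, so $M\ne0$.

*Step 1: the covariance depends on the position.* By Lemma 7 and the recursion for $m_k^-$, there are $r>0$ and $k_0\ge1$ such that all steps $k>k_0$ are quiet whenever $\sup_k|\theta_k|\le r$. From now on we consider only targets supported in $\{|x|\le r\}$.

Lemma 9 gives $\delta_k\to0$ almost surely and $F-\Phi_kF-AK_k\to0$. By (8) and Lemma 7, $e_k\to0$, so $\Gamma^{-1}v_k=M\theta_k+o(1)$. Equation (6) becomes
$$
\Sigma_k^{-1}-\Sigma_{k-1}^{-1}=\psi(\theta_k)+o(1).
$$
Put $Y_k=(k\Sigma_k)^{-1}$. By Lemma 9, for $k\ge2k_0$ these matrices lie in a compact set of positive definite matrices that does not depend on the target. Moreover,
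$$
Y_k=\frac1k\sum_{j=1}^k\psi(\theta_j)+o(1),\qquad k(Y_{k+1}-Y_k)=\psi(\theta_k)-Y_k+o(1). \tag{14}
$$
The remainders are uniformly bounded and tend to zero almost surely.

*Step 2: a stationarity identity.* Suppose that $\pi$ is regular, that $\log\pi$ is smooth on $D$, and that $\theta_k$ converges in distribution to $\pi$. Let $(X,Y)$ be distributed according to a weak limit point of
$$
\frac1{\log n}\sum_{k=2k_0}^n\frac1k\operatorname{Law}(\theta_k,Y_k).
$$
Then $X\sim\pi$. By (14), $Y$ lies in the convex hull of $\psi(\overline D)$.

Let $\phi(x,Y)$ be smooth and vanish for $x$ outside a compact subset of $D$. Define
$$
\mathcal A\phi=\mathcal L_{\lambda Y^{-1}}\phi+\partial_Y\phi\,[\psi(x)-Y],
$$
where $\mathcal L$ acts on $x$ and the last term is a directional derivative. Lemma 12 and (14) give
$$
\mathbb E\phi(\theta_{k+1},Y_{k+1})-\mathbb E\phi(\theta_k,Y_k)=k^{-1}\big(\mathbb E\mathcal A\phi(\theta_k,Y_k)+o(1)\big).
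$$
Summing and dividing by $\log n$ yields
$$
\mathbb E\,\mathcal A\phi(X,Y)=0. \tag{15}
$$
We apply this identity entrywise to vector and matrix valued functions.

*Step 3: choice of the target.* There is $V\succ0$ with $MVM+\operatorname{tr}(MV)M\ne0$. Otherwise continuity would give
$$
Muu^\top M+(u^\top Mu)M=0\qquad\text{for all }u.
$$
Multiplying by $u^\top$ and $u$ gives $u^\top Mu=0$, so $M^\top=-M$. The same identity then reads $(Mu)(Mu)^\top=0$, which contradicts $M\neq0$. We can thus fix $V\succ0$ and $x_0$ with $|x_0|<r$ such that
$$
\big(MVM+\operatorname{tr}(MV)M\big)x_0\ne0. \tag{16}
$$

Let $w(z)=1-z^\top V^{-1}z$, and let $Z$ have density $\pi_1\propto w^2$ on the ellipsoid $D_1=\{w>0\}$. Then $\mathbb EZ=0$, and $\mathbb EZZ^\top$ is a positive multiple of $V$. For small $\varepsilon>0$, let $\pi_\varepsilon$ be the density of $x_0+\varepsilon Z$. It is regular, bounded, log-concave and supported in $\{|x|\le r\}$.

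We claim that $\pi_\varepsilon$ has the required property for all sufficiently small $\varepsilon$. If not, Step 2 applies along a sequence $\varepsilon\to0$, with suitable starting points. Write
$$
X=x_0+\varepsilon Z,\qquad Y=\psi(x_0)+\varepsilon W,\qquad z=(x-x_0)/\varepsilon.
$$
By the convex hull property, $W$ is bounded uniformly in $\varepsilon$. Passing to a subsequence, we may assume that $(Z,W)$ converges in distribution to a pair $(Z,W_0)$. The matrix $\psi(x_0)$ is positive definite by Step 1.

*Step 4: two test functions.* Take a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$, and put $\chi_\eta=\chi(w/\eta)$. The derivatives of $\chi_\eta$ are supported on $\{\eta\le w\le2\eta\}$. This set has $\pi_1$-probability $O(\eta^3)$, and on it
$$
|\nabla\chi_\eta|+|\nabla\log\pi_1|=O(\eta^{-1}),\qquad \|\nabla^2\chi_\eta\|=O(\eta^{-2}).
$$

First apply (15) to $\phi=\chi_\eta(z)Y(x-x_0)$, and let $\eta\to0$ with $\varepsilon$ fixed. The terms containing derivatives of $\chi_\eta$ have expectation $O(\eta)$. Also,
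$$
\mathcal L_{\lambda Y^{-1}}\big(Y(x-x_0)\big)=\tfrac\lambda2\nabla\log\pi_\varepsilon(x).
$$
This does not depend on $Y$, and it is integrable with mean zero under $\pi_\varepsilon$. Hence $\mathbb E[(\psi(X)-Y)Z]=0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$
\mathbb E[W_0Z]=-b\,\mathbb E\big[(MZx_0^\top M^\top+Mx_0Z^\top M^\top)Z\big].
$$
The right side is a non-zero multiple of the vector in (16). Thus $\mathbb E[W_0Z]\ne0$.

Next apply (15) to $\phi=g(z)(Y-\psi(x_0))/\varepsilon$, where $g\in C_c^\infty(D_1)$. The term containing $\partial_Y\phi$ is $O(1)$, while the other term carries a factor $\varepsilon^{-2}$. Multiply by $\varepsilon^2$ and let $\varepsilon\to0$. Every entry $h(z)$ of $\mathbb E[W_0\mid Z=z]$ is then seen to satisfy
$$
\int_{D_1}h\,\nabla\cdot\big(\pi_1\psi(x_0)^{-1}\nabla g\big)\,dz=0\qquad\text{for all }g\in C_c^\infty(D_1).
$$
A distributional solution of a homogeneous linear elliptic equation with smooth coefficients is smooth [23, Chapter 6]. We may therefore take $g=\chi_\eta^2h$. Since $h$ is bounded, integration by parts and the Cauchy–Schwarz inequality give
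$$
\int\chi_\eta^2|\nabla h|^2\pi_1\,dz\le C\int|\nabla\chi_\eta|^2\pi_1\,dz=O(\eta).
$$
So $h$ is constant. It follows that $\mathbb E[W_0Z]=\mathbb E[W_0]\,\mathbb E[Z]=0$, a contradiction. ∎

**Remark 13.** Suppose that the model contains an integrator and that a lower bound $\mu_1>0$ is enforced as in [1]. With the same random inputs, that algorithm agrees with Algorithm 2 until $\Sigma_k\succ\mu_1I$ first fails. By (4), this time is almost surely asymptotic to $\gamma_{\min}/(b\mu_1)$ as $\mu_1\to0$, where $\gamma_{\min}$ is the smallest eigenvalue of $\Gamma$. With forgetting, every positive lower bound is therefore reached almost surely.

## 5. Examples

### 5.1. Random walk model

All experiments in [1] use $A=H=I$. This model contains an integrator, with $F=I$, and (3) gives $\Gamma=Q$. For every target, $k\Sigma_k\to Q/b$ almost surely. The limiting shape of the proposal is thus that of the process noise, whatever the covariance of the target.

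### 5.2. Wiener velocity model

Models from target tracking are suggested in [1] as alternatives. A standard one is
$$
A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad Q=\begin{pmatrix}Q_c/3&Q_c/2\\Q_c/2&Q_c\end{pmatrix},\qquad H=\begin{pmatrix}I&0\end{pmatrix},
$$
with $Q_c\succ0$. It contains an integrator, with $F=H^\top$. Substitution in (3) verifies that
$$
G=Q+\frac1{\sqrt{12}}\begin{pmatrix}Q_c&Q_c\\Q_c&Q_c\end{pmatrix},\qquad \Gamma=\frac{2+\sqrt3}6\,Q_c.
$$
The sampler is again asymptotically exact for every regular target.

### 5.3. Mean-reverting model

Let $A=\alpha I$ and $H=I$, with $0<\alpha<1$. This model meets the observability and controllability conditions of [1], but it has no integrator. Here $M=(1-\alpha)Q^{-1}$. By Theorem 1, the sampler fails for some compactly supported log-concave target, however close $\alpha$ and $\rho$ are to one.

### 5.4. Gaussian target distribution

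Let $\pi=\mathrm N(0,V)$, and suppose that the model contains an integrator. The diffusion in Theorem 6 is an Ornstein–Uhlenbeck process. Integrating its covariance function shows that, in distribution,
$$
\frac1n\sum_{k=1}^n\theta_k\longrightarrow\mathrm N\big(0,\,V(V+\Lambda/2)^{-1}V\big).
$$
In one dimension, the mean of an arbitrarily long run is thus only as accurate as the mean of $1+\Lambda/(2V)$ independent samples.

## 6. Conclusion and Discussion

We have characterized the state space models for which VBAM with forgetting is asymptotically exact. An integrator lets the filter follow a slowly moving chain without offset. The innovations then vanish, and the remaining feedback is too weak to change the null sets of the path law. Without an integrator, the tracking error depends on the position of the chain. It enters the proposal covariance and can bias the samples.

Exactness of the marginals does not make forgetting advisable. Even with an integrator, the algorithm loses what it has learned about the target covariance, and ordinary averages are inconsistent. A comparison of the endpoints of many long independent runs with the target would not reveal this failure.

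The results are asymptotic. The proof gives no useful bound on the time at which the steps become quiet, and we expect this time to be very long when $Q$ is small and $\rho$ is close to one. We have not treated time-varying models, adaptation of $\lambda$, or the behaviour after a positive lower bound has been reached.
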